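\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\bs}{\boldsymbol}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis for the Contextual Multi-armed Bandit
with a Dominant Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret bounds of Tekin and
Tur\u{g}ay for the contextual multi-armed bandit (MAB) with a dominant
and a non-dominant objective. Their algorithm, MOC-MAB, divides the
context set into cells and has $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$
regret in both objectives. We show that it suffices to examine one round
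for each arm and cell, namely the last round in which that arm is
selected in that cell. The indices in this round control the total
regret of all the earlier selections, even though the optimal
non-dominant reward can be discontinuous in the context. Hence,
confidence widths are never summed over time, and exploration rounds are
never separated from the other rounds. The proof is self-contained and
keeps the algorithm and the assumptions unchanged. It gives the high
probability, expected and Pareto regret bounds with smaller constants.
\end{abstract}

\begin{IEEEkeywords}
Contextual MAB, multi-objective MAB, lexicographic optimality, upper
confidence bounds, regret analysis.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Many systems that learn from a stream of data have to rank their goals.
A transmitter may put throughput before reliability, and a recommender
may put accuracy before novelty. Tekin and Tur\u{g}ay \cite{TT18} model
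such systems as a contextual MAB with a dominant objective, in which the
second objective decides among the arms that are best in the first. They
prove that their algorithm, MOC-MAB, has
$\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ regret in each objective. Here
$T$ is the horizon, $d$ is the context dimension and $\alpha$ is the
H\"older exponent of the expected rewards.

Their proof follows the algorithm through time. It bounds the regret of
a single round by a confidence width, counts the rounds in which this
bound is unavailable for the second objective, and sums the widths for
each objective. The confidence intervals come from placing the rewards
between two auxiliary processes and applying a self-normalized
concentration inequality to both.

In this work, we look backward from a single round instead. Suppose that
MOC-MAB selects arm $a$ in cell $p$, having done so $n$ times before.
The decision depends on the context only through $p$. Therefore, whatever
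shows that the index of $a$ is nearly as large as the optimal reward
shows this for \emph{every} context in $p$, including those of the $n$
earlier selections. On the other hand, the index is the average reward
of these very selections plus a bonus of order $1/\sqrt n$. Comparing
the two facts bounds the total regret of the $n$ selections in one step.

This comparison (Lemma~\ref{lem:pair}) and a Chernoff bound
(Lemma~\ref{lem:noise}) replace the six lemmas of \cite{TT18} and the
concentration inequality cited there. We recover Theorems 1--3 and
Corollary 1 of \cite{TT18} in full, and the coefficient of the square
root term in the bounds is halved.

Section~\ref{sec:related} reviews earlier arguments.
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the
algorithm. The proof is in Section~\ref{sec:regret}. Periodically
changing rewards are treated in Section~\ref{sec:ext}, and
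Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

\begin{table*}[t]
\caption{Steps of the original analysis of MOC-MAB and of the present one.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Step & Analysis in \cite{TT18} & This paper\\
\midrule
Varying means in a cell & Two auxiliary reward processes (Appendix A)
  & The noise is summed directly\\
Concentration & Self-normalized inequality of \cite{APS11} (Appendix D)
  & Markov's inequality and a union bound\\
Arm selection rule & Applied in every round (Lemmas 2, 3)
  & Applied once per arm and cell\\
Exploration rounds & Separated and counted (Lemma 4) & Not separated\\
Sums of confidence widths & One per objective (Lemmas 5, 6; Appendices B, C)
  & None\\
Cauchy--Schwarz inequality & Over the arms, then over the cells & Once\\
\bottomrule
\end{tabular}
\end{table*}

We group the earlier work by problem class and indicate what we take
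from it. Table~\ref{tab:compare} compares our proof with that of
\cite{TT18}.

\subsection{The Classical MAB}

The finite-time analysis of UCB1 is given in \cite{ACF02}. Looking at the
last selection of an arm is a standard device in this setting
\cite[Ch.~1]{Sli19}: the gap of the arm is bounded by its final
confidence width, and is then multiplied by the number of selections.
This uses the fact that the gap is the same in all rounds.

The argument closest to ours is the regret balancing proof of
Abbasi-Yadkori, Pacchiano and Phan \cite[Theorem~2.1]{APP20} for model
selection. It compares the accumulated reward of a base algorithm with
an optimistic value in the last round in which that algorithm is played,
and it assumes that the optimal expected reward is constant over time.
We use the same kind of accounting. Our contribution is to show that it
works for MOC-MAB, where both the gaps and the optimal reward can jump
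within a cell (Remark~\ref{rem:jump}).

\subsection{The Contextual MAB}

Partitions of the context set are used with similarity information in
\cite{LPP10,Sli14}. The textbook analysis \cite[Sec.~8.2]{Sli19} adds a
discretization error to the regret of a problem with finitely many
contexts. For the non-dominant objective this error need not be small,
because of the jumps just mentioned. Another textbook route bounds the
regret of each round by a confidence width and sums the widths
\cite{FR23}. This is the route taken in \cite{TT18}, together with the
sandwich technique of \cite{TYS16}.

\subsection{The Multi-objective MAB}

The Pareto regret is introduced in \cite{DN13}, and is studied under
similarity information in \cite{TOT18}. Lexicographically ordered
objectives are considered without contexts in \cite{HT21}, and for a
metric space of arms in \cite{Xue25}. These works analyze other
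algorithms. We know of no proof of the bounds for MOC-MAB other than
that of Tekin and Tur\u{g}ay. The index comparisons in our
Lemma~\ref{lem:pair} come from the proofs of \cite[Lemmas 2 and 3]{TT18},
where they are applied to the current context. We apply them to the past
contexts.

\section{Problem Description}\label{sec:problem}

\subsection{System Model}

The model is that of \cite{TT18}. In round $t=1,\dots,T$, the learner
sees a context $x_t\in\mathcal X:=[0,1]^d$, selects an arm $a_t$ from a
finite set $\mathcal A$, and receives the rewards
\[
r^i_t=\mu^i_{a_t}(x_t)+\kappa^i_t,\qquad i\in\{1,2\}.
\]
The context sequence is arbitrary. Let $\mathcal F_t$ be the history up
to and including the choice of $a_t$. It consists of $x_{1:t}$,
$a_{1:t}$, the noise of the earlier rounds and the outcomes of any random
tie breaking. The noise satisfies
\begin{equation}\label{eq:subg}
\E[e^{\lambda\kappa^i_t}\mid\mathcal F_t]\le e^{\lambda^2/2},
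\qquad \lambda\in\mathbb R,\ i\in\{1,2\}.
\end{equation}

\begin{assumption}\label{as:holder}
For some $L>0$ and $\alpha\in(0,1]$, the inequality
$|\mu^i_a(x)-\mu^i_a(x')|\le L\|x-x'\|^\alpha$ holds for all $i$, $a$,
$x$ and $x'$.
\end{assumption}

An optimal arm $a^*(x)$ maximizes $\mu^2_a(x)$ over the arms that
maximize $\mu^1_a(x)$. We write $\mu^i_*(x):=\mu^i_{a^*(x)}(x)$ and
\[
C^i_{\max}:=\sup_{x,a}\big(\mu^i_*(x)-\mu^i_a(x)\big)\in[0,\infty).
\]

\begin{remark}\label{rem:jump}
The function $\mu^2_*$ can be discontinuous. Let $d=1$, and take two arms
with expected reward vectors $(x,1)$ and $(1/2,0)$. At $x=1/2$, both
$\mu^2_*$ and the gap of the second arm in objective $2$ jump from $0$ to
$1$. Thus, a bound on the gap at one context gives no control over the
gap at nearby contexts.
\end{remark}

\subsection{Definitions of the 2D Regret and the Pareto Regret}

The 2D regret is the pair $(\Reg^1(t),\Reg^2(t))$, where
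\[
\Reg^i(t):=\sum_{l=1}^t\big(\mu^i_*(x_l)-\mu^i_{a_l}(x_l)\big).
\]
Let $\bs\mu_a(x):=(\mu^1_a(x),\mu^2_a(x))$. A vector \emph{dominates}
another if it is at least as large in both entries and larger in at least
one. The Pareto suboptimality gap $\Delta_a(x)$ is the infimum of the
$\epsilon\ge0$ for which no $\bs\mu_c(x)$, $c\in\mathcal A$, dominates
$\bs\mu_a(x)+(\epsilon,\epsilon)$.\footnote{In \cite{TT18} the gap is
described in this way and is also given by a formula involving
incomparability. Appendix~\ref{app:gap} checks that the two agree.}
The Pareto regret is $\PR(t):=\sum_{l=1}^t\Delta_{a_l}(x_l)$.

\section{The Learning Algorithm}\label{sec:alg}

MOC-MAB \cite{TT18} has two parameters, an integer $m\ge1$ and a real
number $\beta>0$. It divides $\mathcal X$ into $m^d$ cubes of side $1/m$,
which we call cells. Let $M:=|\mathcal A|m^d$ be the number of arm-cell
pairs, and let
\[
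v:=Ld^{\alpha/2}m^{-\alpha},\qquad A_{m,T}:=1+2\log(4MT^{3/2}).
\]
By Assumption~\ref{as:holder}, each $\mu^i_a$ varies by at most $v$ on a
cell.

For each pair $(a,p)$, the algorithm stores the number $N_{a,p}$ of
earlier selections of arm $a$ in cell $p$, and the sample means
$\hat\mu^i_{a,p}$ of their rewards. The uncertainty level and the indices
are
\[
u_{a,p}:=\sqrt{2A_{m,T}/N_{a,p}},\qquad
g^i_{a,p}:=\hat\mu^i_{a,p}+u_{a,p},
\]
with $\hat\mu^i_{a,p}=0$ and $u_{a,p}=\infty$ when $N_{a,p}=0$. Round $t$
proceeds as follows, with ties broken in any way.
\begin{enumerate}
\item Find a cell $p=p_t$ that contains $x_t$, and an arm
$b\in\argmax_a g^1_{a,p}$.
\item If $u_{b,p}>\beta v$, explore by selecting $b$.
\item Otherwise, select an arm that maximizes $g^2_{a,p}$ over the set of
\emph{candidates}
\begin{equation}\label{eq:cand}
\{a\in\mathcal A: g^1_{a,p}\ge\hat\mu^1_{b,p}-u_{b,p}-2v\}.
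\end{equation}
\end{enumerate}

\section{Regret Analysis}\label{sec:regret}

We begin with some notation. Let
\[
B_{m,T}:=2\sqrt{2A_{m,T}},\qquad n_0:=\frac{2A_{m,T}}{\beta^2v^2}.
\]
Let $\mathcal T_{a,p}(t):=\{l<t:(a_l,p_l)=(a,p)\}$, and let $N_{a,p}(t)$
be the size of this set. We denote by $G$ the event that
\[
\Big|\sum_{l\in\mathcal T_{a,p}(t)}\kappa^i_l\Big|
\le\sqrt{2A_{m,T}N_{a,p}(t)}
\]
for all $i$, $a$, $p$ and $t\le T$.

\begin{lemma}\label{lem:noise}
$\Pr(G)\ge1-1/T$.
\end{lemma}
\begin{proof}
This is a standard Chernoff argument, which is written out in
Appendix~\ref{app:noise}.
\end{proof}

On $G$, at the beginning of any round $t\le T$ with $N_{a,p}\ge1$,
\begin{equation}\label{eq:avg}
\Big|\hat\mu^i_{a,p}-\frac1{N_{a,p}}
\sum_{l\in\mathcal T_{a,p}(t)}\mu^i_a(x_l)\Big|\le u_{a,p}.
\end{equation}
For $x\in p$, every term of this average is within $v$ of $\mu^i_a(x)$.
Hence,
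\begin{equation}\label{eq:conf}
|\hat\mu^i_{a,p}-\mu^i_a(x)|\le u_{a,p}+v\quad\text{for all }x\in p,
\end{equation}
which is also true when $N_{a,p}=0$.

The next lemma is the main step. It says that a pair is selected only if
its past regret is small.

\begin{lemma}\label{lem:pair}
Suppose that $G$ holds and that $(a_s,p_s)=(a,p)$ in a round $s\le T$.
Let $n:=N_{a,p}(s)$ and
\[
D^i:=\sum_{l\in\mathcal T_{a,p}(s)}\big(\mu^i_*(x_l)-\mu^i_a(x_l)\big).
\]
Then
\begin{align*}
D^1&\le B_{m,T}\sqrt n+(2\beta+3)vn,\\
D^2&\le B_{m,T}\sqrt n+vn+C^2_{\max}n_0.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that $n\ge1$. We take all variables of the algorithm at the
time of the selection in round $s$, and omit the subscript $p$. By
\eqref{eq:avg}, the $n$ numbers $\mu^i_a(x_l)$ add up to at least
$n(g^i_a-2u_a)=ng^i_a-B_{m,T}\sqrt n$. Therefore,
\begin{equation}\label{eq:back}
D^i\le B_{m,T}\sqrt n+n\sup_{x\in p}\big(\mu^i_*(x)-g^i_a\big).
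\end{equation}
Let $x$ be any context in $p$. By \eqref{eq:conf} and the choice of $b$,
\begin{equation}\label{eq:chain}
\begin{split}
\hat\mu^1_b-u_b-v\le\mu^1_b(x)&\le\mu^1_*(x)\\
&\le g^1_{a^*(x)}+v\le g^1_b+v.
\end{split}
\end{equation}

\emph{Case 1: $u_b>\beta v$.} Then $a=b$, so \eqref{eq:chain} gives
$\mu^1_*(x)-g^1_a\le v$, and \eqref{eq:back} gives the bound on $D^1$.
Moreover, $u_a>\beta v$ means that $n<n_0$, so $D^2\le C^2_{\max}n_0$.

\emph{Case 2: $u_b\le\beta v$.} Since $a$ is a candidate,
$g^1_a\ge g^1_b-2u_b-2v$, so \eqref{eq:chain} gives
$\mu^1_*(x)-g^1_a\le(2\beta+3)v$. The first and fourth terms of
\eqref{eq:chain} show that $a^*(x)$ is a candidate as well. Thus, by the
selection rule and \eqref{eq:conf},
$g^2_a\ge g^2_{a^*(x)}\ge\mu^2_*(x)-v$. Both bounds now follow from
\eqref{eq:back}.
\end{proof}

\begin{remark}
In Case 2, some of the $n$ earlier selections were exploration rounds, in
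which objective $2$ was ignored. They need no special treatment, since
their rewards enter $g^2_a$ like all the others. The jumps of $\mu^2_*$
are harmless, since the optimal arms of all contexts in the cell are
candidates at the same time.
\end{remark}

Applying Lemma~\ref{lem:pair} once to each pair gives the high
probability bound.

\begin{theorem}\label{thm:hp}
Let MOC-MAB be run with any $m\ge1$ and $\beta>0$. On $G$, and hence with
probability at least $1-1/T$, we have $\Reg^i(t)\le\eta_i(t)$ for both
$i\in\{1,2\}$ and all $t\le T$, where
\begin{align*}
\eta_1(t)&:=MC^1_{\max}+B_{m,T}\sqrt{Mt}+(2\beta+3)vt,\\
\eta_2(t)&:=MC^2_{\max}(1+n_0)+B_{m,T}\sqrt{Mt}+vt.
\end{align*}
\end{theorem}
\begin{proof}
For each pair $(a,p)$ selected in rounds $1,\dots,t$, let $s$ be the last
of these rounds in which it is selected. Round $s$ adds at most
$C^i_{\max}$ to $\Reg^i(t)$, and Lemma~\ref{lem:pair} bounds what the
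$n_{a,p}:=N_{a,p}(s)$ earlier selections add. There are at most $M$ pairs
and $\sum n_{a,p}\le t$, so $\sum\sqrt{n_{a,p}}\le\sqrt{Mt}$ by the
Cauchy--Schwarz inequality. Summing over the pairs gives the result.
\end{proof}

The bounds in \cite[Theorem~1]{TT18} are exactly
\[
\epsilon_i(t)=\eta_i(t)+B_{m,T}\sqrt{Mt}+vt,\qquad i\in\{1,2\}.
\]
Hence, that theorem follows, including its strict inequalities. We next
turn to the expected 2D regret.

\begin{theorem}\label{thm:exp}
Let MOC-MAB be run with $m=\lceil T^{1/(3\alpha+d)}\rceil$ and $\beta>0$.
For $i\in\{1,2\}$,
\begin{align*}
\E[\Reg^i(T)]\le{}&C^i_{\max}
 +2^d|\mathcal A|C^i_{\max}T^{\frac d{3\alpha+d}}
 +c_iT^{\frac{2\alpha+d}{3\alpha+d}}\\
&+2^{d/2}B_{m,T}\sqrt{|\mathcal A|}\,T^{\frac{1.5\alpha+d}{3\alpha+d}},
\end{align*}
where $c_1:=(2\beta+3)Ld^{\alpha/2}$ and
\[
c_2:=Ld^{\alpha/2}
+\frac{2^{1+2\alpha+d}C^2_{\max}|\mathcal A|A_{m,T}}{\beta^2L^2d^\alpha}.
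\]
In particular, both expected regrets are
$\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$.
\end{theorem}
\begin{proof}
We always have $\Reg^i(T)\le C^i_{\max}T$, so Theorem~\ref{thm:hp} gives
$\E[\Reg^i(T)]\le\eta_i(T)+C^i_{\max}$. Let $\tau:=T^{1/(3\alpha+d)}$.
Since $\tau\le m\le2\tau$,
\begin{gather*}
M\le2^d|\mathcal A|\tau^d,\qquad vT\le Ld^{\alpha/2}\tau^{2\alpha+d},\\
Mn_0\le\frac{2A_{m,T}|\mathcal A|(2\tau)^{2\alpha+d}}{\beta^2L^2d^\alpha}.
\end{gather*}
Substituting these into $\eta_i(T)$ completes the proof.
\end{proof}

Each coefficient above is at most the corresponding one in
\cite[Theorem~2]{TT18}. In the same way, the following result contains
\cite[Theorem~3]{TT18}.

\begin{theorem}\label{thm:pareto}
The bounds on $\Reg^1$ in Theorems~\ref{thm:hp} and~\ref{thm:exp} also
hold for $\PR$.
\end{theorem}
\begin{proof}
If $\epsilon>\mu^1_*(x)-\mu^1_a(x)$, then
$\bs\mu_a(x)+(\epsilon,\epsilon)$ exceeds every arm in the first entry,
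and so no arm dominates it. Hence, $\Delta_a(x)\le\mu^1_*(x)-\mu^1_a(x)$
and $\PR(t)\le\Reg^1(t)$.
\end{proof}

Theorem~\ref{thm:hp} holds for every $m$. Taking
$m=\lceil T^{1/(2\alpha+d)}\rceil$ gives
$\eta_1(T)=\tilde O(T^{(\alpha+d)/(2\alpha+d)})$. This is the faster rate
obtained in \cite{TT18} for $\Reg^1$ and $\PR$ when no sublinear bound on
$\Reg^2$ is required.

\section{Extensions}\label{sec:ext}

Expected rewards that change with a known period $T_s$ are handled in
\cite{TT18} by appending the coordinate $(t\bmod T_s)/T_s$ to the
context. That result carries over.

\begin{corollary}
Suppose that Assumption~\ref{as:holder} holds on the extended context set
with constants $\hat L$ and $\hat\alpha$. Let MOC-MAB be run on this set
with these constants, $m=\lceil T^{1/(3\hat\alpha+d+1)}\rceil$ and
$\beta>0$. Then
$\E[\Reg^i(T)]=\tilde O(T^{(2\hat\alpha+d+1)/(3\hat\alpha+d+1)})$ for
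$i\in\{1,2\}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exp} in dimension $d+1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have derived the regret bounds of MOC-MAB, with smaller constants,
from the last selection of each arm in each cell. The argument rests on
two features of the algorithm: a decision is valid for all contexts in a
cell, and an index records the rewards that the arm has already earned
there. Together, they make a round-by-round account of the regret
unnecessary.

\appendices

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Fix $i$, $a$ and $p$. Write $N_t:=N_{a,p}(t)$ and
$S_t:=\sum_{l\in\mathcal T_{a,p}(t)}\kappa^i_l$. For
$\lambda\in\mathbb R$, let $Z_t:=\exp(\lambda S_t-\lambda^2N_t/2)$. The
ratio $Z_{t+1}/Z_t$ equals $\exp(\lambda\kappa^i_t-\lambda^2/2)$ if
$(a_t,p_t)=(a,p)$, and equals $1$ otherwise. Since $Z_t$ and $(a_t,p_t)$
are $\mathcal F_t$-measurable, \eqref{eq:subg} gives
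$\E[Z_{t+1}]\le\E[Z_t]\le\dots\le Z_1=1$.

Now fix $t,n\in\{1,\dots,T\}$ and $\sigma\in\{-1,1\}$, and take
$\lambda=\sigma\sqrt{2A_{m,T}/n}$. If $N_t=n$ and
$\sigma S_t>\sqrt{2A_{m,T}n}$, then $Z_t>e^{A_{m,T}}$. By Markov's
inequality, this has probability at most $e^{-A_{m,T}}=1/(16eM^2T^3)$.
When $N_t=0$, the inequality that defines $G$ is trivial. A union bound
over the $4MT^2$ choices of $(i,a,p,t,n,\sigma)$ therefore gives
$\Pr(G^c)\le1/(4eMT)\le1/T$.

\section{The Two Forms of the Pareto Gap}\label{app:gap}

This appendix only reconciles two definitions. Fix $x$ and omit it. The
Pareto front is the set of arms that no arm dominates. Let
$\bs y_\epsilon:=\bs\mu_a+(\epsilon,\epsilon)$. The formula in
\cite{TT18} takes the infimum of the $\epsilon\ge0$ for which
$\bs y_\epsilon$ neither dominates nor is dominated by any arm on the
front. We show that this infimum and ours both equal
\[
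\delta:=\max_{c\in\mathcal A}\min_i(\mu^i_c-\mu^i_a)\ge0.
\]
The maximum is attained by an arm $c$ on the front, because passing to a
dominating arm cannot decrease the minimum. This arm dominates
$\bs y_\epsilon$ for $\epsilon<\delta$, and no arm does so for
$\epsilon>\delta$. Hence, our infimum is $\delta$, and the other is at
least $\delta$. If $\bs y_\delta=\bs\mu_c$, then $\epsilon=\delta$
satisfies the condition of \cite{TT18}. Otherwise, $c$ dominates
$\bs y_\delta$. Every arm on the front then exceeds $\bs y_\delta$ in
some entry, since it would otherwise be dominated by $c$. Thus, all
$\epsilon>\delta$ close enough to $\delta$ satisfy the condition.

\end{document}
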